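# A Dichotomy for Structured Prediction by Conditional Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when Bayes-optimal structured prediction can be learned in polynomial time. Fix a finite alphabet and any finite family of local constraints and local losses that includes a label-wise loss such as the Hamming loss. We show that one of two things happens. If the sets of Bayes-optimal outputs have bounded Helly number, then linear programming turns any estimate of the conditional risk into a feasible prediction whose excess risk is at most four times the estimation error. This holds even when minimizing the estimate is NP-hard, and with kernel ridge regression it gives learning rates that do not depend on the number of labels. Otherwise, it is NP-hard to come within a fixed constant of the Bayes risk, even when the distribution is known. As applications, we classify all Boolean constraints under weighted Hamming loss and settle the complexity of hierarchical classification with exclusion constraints.

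## 1. Introduction

The labels of a structured output are tied together by rules. A topic implies its parent in a taxonomy, two object categories exclude each other, and neighboring tags must be compatible. The rules define an output space $\mathcal Y$ of exponential size, and a loss $\ell$ scores predictions in it. The best prediction at an input $x$ minimizes the conditional risk $R(y|x)=\mathbb E[\ell(y,Y)\mid X=x]$ over $\mathcal Y$.

Goh and Jaillet (2016) proposed *estimated conditional risk minimization* (ECRM). It estimates the risk by kernel ridge regression and then solves

$$\min_{y\in\mathcal Y}\ \hat R(y|x),\qquad \hat R(y|x)=\sum_{i=1}^m w_i(x)\,\ell(y,y^{(i)}).\tag{1}$$

They observed that the difficulty of (1) depends on the output space, the loss and the signs of the weights $w_i(x)$. They gave total unimodularity as a sufficient condition for solving it, and suggested that exact relaxations should also be available under mutual exclusion constraints.

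Problem (1), however, can be harder than the learning problem it serves. Signed weights can produce nearly arbitrary objectives, whereas a true conditional risk is an average of losses against *feasible* outputs. Hardness of (1) therefore does not imply hardness of learning. This leaves two questions.

1. *For which constraints and losses can any efficient method approach the Bayes risk?*
2. *When some method can, is an estimate of the conditional risk all that it needs?*

We answer the first question with a dichotomy for all finite families of local constraints and losses that contain a label-wise loss (Theorem 3.1). The criterion is whether a partial labeling extends to a Bayes-optimal output as soon as all its pieces of some bounded size do.

The answer to the second question is yes. We insert a projection step into ECRM (Section 2) and prove that a linear programming relaxation of fixed level is then exact in every tractable case (Section 3). The projection costs a factor of two in the usual excess risk bound. Thus a single method learns everything in this setting that can be learned efficiently (Section 4).

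Proofs are in Appendix A. The only outside results used for the dichotomy are the PCP theorem and polynomial-time linear programming.

## 2. Projected Conditional Risk Minimization

### 2.1 Preliminaries

Let $D$ be a finite alphabet with $|D|\ge2$. A *factor* consists of a nonempty relation $C\subseteq D^s$ and a loss $C\times C\to\mathbb Q\cap[0,1]$ that vanishes on the diagonal. The first argument of a loss is the prediction.

A *template* $\Gamma$ is a finite set of factors that contains a unary factor $(D,\ell_0)$ with

$$\alpha:=\min_{a\ne b}\ell_0(a,b)>0 .$$

The zero-one loss is one choice of $\ell_0$. No loss is assumed to be symmetric. We write $r$ for the largest arity in $\Gamma$. The template is fixed in all complexity statements.

A *task* over $\Gamma$ has a set $\mathcal V$ of $d$ labels and finitely many *terms* $j=1,2,\dots$. Term $j$ consists of a factor $(C_j,\ell_j)\in\Gamma$, a tuple $S_j$ of distinct labels, and a rational weight $c_j\ge0$. The output space and the loss are

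$$\mathcal Y=\{y\in D^{\mathcal V}: y_{S_j}\in C_j\ \ \forall j\},\qquad \ell(y,y')=\sum_j c_j\,\ell_j(y_{S_j},y'_{S_j}).$$

We assume $\mathcal Y\neq\emptyset$. A term of weight zero is a pure constraint, and a term whose relation is full is a pure loss. The hypergraph of the terms is unrestricted. A task is *normalized* if $\sum_jc_j\le1$. It is *separating* if every label carries an $\ell_0$ term of positive weight, in which case $\ell(y,y')>0$ for $y\ne y'$.

For a distribution $\mu$ on $\mathcal Y$ with marginals $\mu_{S_j}$, the local risks and the risk are

$$R_{\mu,j}(a)=\sum_{b\in C_j}\mu_{S_j}(b)\,\ell_j(a,b),\qquad R_\mu(y)=\sum_jc_jR_{\mu,j}(y_{S_j}).\tag{2}$$

The minimizers of $R_\mu$ over $\mathcal Y$ are the *Bayes outputs*, and they form the *Bayes set*.

For $K\ge r$, let $\mathcal P_K$ be the polytope of *pseudo-marginals* of level $K$ (Sherali and Adams, 1990). A point $q\in\mathcal P_K$ gives a distribution $q_W$ on $D^W$ for each $W\subseteq\mathcal V$ with $|W|\le K$. We require that $q_U$ is the marginal of $q_W$ whenever $U\subseteq W$, and that $q_{S_j}$ is supported on $C_j$.

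The marginals of any distribution on $\mathcal Y$ lie in $\mathcal P_K$. We write $\delta_y$ for those of the point mass at $y$. Formula (2) also defines $R_{\nu,j}$ and $R_\nu$ for $\nu\in\mathcal P_K$, and we extend $R_\nu$ linearly to $\mathcal P_K$:

$$R_\nu(q)=\sum_jc_j\sum_{a\in C_j}q_{S_j}(a)\,R_{\nu,j}(a).$$

### 2.2 Training

We observe i.i.d. pairs $(x^{(i)},y^{(i)})\in\mathcal X\times\mathcal Y$ for $i=1,\dots,m$. Training estimates the functions $R_j(a|x)=\mathbb E[\ell_j(a,Y_{S_j})\mid X=x]$, and any regression method may be used. With a kernel $k$, the estimator of Goh and Jaillet is

$$\hat R_j(a|x)=\sum_{i=1}^m w_i(x)\,\ell_j(a,y^{(i)}_{S_j}),\qquad w(x)=(G+m\lambda I)^{-1}\big[k(x,x^{(i)})\big]_{i=1}^m,\tag{3}$$

where $G$ is the Gram matrix and $\lambda>0$.

### 2.3 Prediction

Given the tables $\hat R_j=\hat R_j(\cdot|x)$, *projected ECRM* takes two steps.

1. **Projection.** Compute $\nu\in\arg\min_{\nu\in\mathcal P_K}\sum_jc_j\|\hat R_j-R_{\nu,j}\|_\infty$.
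2. **Inference.** Minimize $R_\nu(q)$ over $q\in\mathcal P_K$. Then fix the labels one at a time, each to a value that leaves the optimal value of this linear program unchanged.

Before the second step, the task is made separating by adding $\ell_0$ terms of very small weight (Appendix A.3). For fixed $K$, both steps solve linear programs of polynomial size.

The point $\nu$ need not come from any distribution on $\mathcal Y$, and $\mathcal P_K$ may have fractional vertices. It is therefore not evident that the second step can be completed. Theorem 3.2 shows that it can.

### 2.4 Related Work

**Consistent structured prediction.** Ciliberto et al. (2016), Osokin et al. (2017) and Nowak-Vila et al. (2019) bound the excess risk by the error of a surrogate problem, assuming exact decoding. Blondel (2019) projects estimates onto convex supersets of the marginal polytope, an idea that our first step shares. The difficulty caused by negative kernel weights is also known in contextual optimization (Bertsimas and Koduri, 2022; Hong et al., 2026).

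Kulesza and Pereira (2007) and Meshi et al. (2016) study learning with relaxed inference. Mirzazadeh et al. (2015) avoid inference under implication and exclusion constraints by building them into an embedding. These works do not characterize the tasks that admit efficient consistent learning.

**Valued constraint satisfaction.** Minimizing a sum of cost functions from a fixed finite language is either polynomial or NP-hard (Kolmogorov et al., 2017; Bulatov, 2017; Zhuk, 2020). The closest result to ours is by Thapper and Živný (2017): a language that expresses an injective unary cost is either solved by a Sherali–Adams relaxation or NP-hard.

In those theorems the cost functions can be combined freely. Our local risks range over an infinite set and are coupled through one distribution on the solutions of the instance. If that distribution lives on a fixed finite probability space, one can recover a finite language, in the manner of the lifted languages of Kolmogorov et al. (2015). This gives infinitely many separate problems, in each of which the algorithm is handed outputs that realize the costs. A regression estimate comes with no such outputs, and there may be none.

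Our exactness proof adapts two ideas from this area. One is to realize pseudo-marginals by sequences with prescribed frequencies (Kun et al., 2012; Thapper and Živný, 2012). The other is that a Helly property turns local consistency into global consistency (Baker and Pixley, 1975; Feder and Vardi, 1998; Jeavons et al., 1998).

**Judgment aggregation.** For Boolean labels, Hamming loss and an explicit distribution, Bayes prediction is the median rule. De Haan (2018) shows that it is easy for 2-CNF constraints and hard for Horn constraints. We know of no earlier classification for general templates.

## 3. Computational Properties

The boundary between easy and hard templates is described by the following quantity.

**Definition (Helly number).** A *conflict* of a nonempty set $\mathcal S\subseteq D^{\mathcal V}$ is a partial assignment that does not extend to an element of $\mathcal S$, although all its proper restrictions do. Its *size* is the number of labels it assigns. The *Helly number* $H(\Gamma)$ is the supremum of the sizes of conflicts of Bayes sets, over all separating tasks over $\Gamma$ and all rational distributions on their outputs.

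Call $\Gamma$ *hard* if there are constants $\varepsilon_0>0$ and $m_0$ for which the following problem is NP-hard. The input is a normalized task and an explicit rational distribution $\mu$ on at most $m_0$ outputs. The goal is to find $y\in\mathcal Y$ with $R_\mu(y)\le\min_{\mathcal Y}R_\mu+\varepsilon_0$.

Set

$$\Lambda=(2|D|^2)^{|D|-2},\qquad H_0=(\lceil1/\alpha\rceil+5)\,\Lambda,\qquad H_1=H_0\,\Lambda .$$

**Theorem 3.1 (Dichotomy).** *Let $\Gamma$ be any template.*

1. *Suppose $H(\Gamma)<\infty$, and fix $K\ge\max\{r,H(\Gamma)+1\}$. Given any task and any rational tables $\hat R_j$, projected ECRM returns an output $\hat y\in\mathcal Y$ in polynomial time. For every distribution $\mu$ on $\mathcal Y$,*

$$R_\mu(\hat y)-\min_{y\in\mathcal Y}R_\mu(y)\ \le\ 4\sum_jc_j\|\hat R_j-R_{\mu,j}\|_\infty.\tag{4}$$

2. *If $H(\Gamma)\ge H_1$, and in particular if $H(\Gamma)=\infty$, then $\Gamma$ is hard.*

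The usual argument for exact minimization of the estimate gives (4) with 2 in place of 4. Unless $\mathrm P=\mathrm{NP}$, the two cases of the theorem are disjoint. The level $K=\max\{r,H_1\}$ then works for every template that is not hard, so the algorithm need not know $H(\Gamma)$.

The first part rests on the following exactness result. Its hypothesis concerns only true distributions, while its conclusion holds for all pseudo-marginals. This is what lets us project onto $\mathcal P_K$ instead of the marginal polytope, which can be intractable.

**Theorem 3.2 (Exactness).** *Let $K\ge\max\{r,H(\Gamma)+1\}$ be finite, and consider a separating task. Let $\nu\in\mathcal P_K$ be rational, and let $q$ be a rational minimizer of $R_\nu$ over $\mathcal P_K$. Then some $y\in\mathcal Y$ satisfies $R_\nu(y)=R_\nu(q)$ and has $y_v=a$ whenever $q_{\{v\}}(a)=1$.*

We now make the criterion explicit in two examples.

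### Example 1: Multilabel Classification with Logical Constraints

Let $D=\{0,1\}$ and fix a rational $\theta\in(0,1)$. A false positive costs $\ell_0(1,0)=\theta$, and a false negative costs $\ell_0(0,1)=1-\theta$. All other factors are relations with zero loss. For a partial assignment $a$ with $n_1$ ones and $n_0$ zeros, define its *slack* as

$$\operatorname{sl}(a)=n_1(1-\theta)+n_0\theta .$$

**Proposition 3.3.**

1. *If every conflict of every relation in $\Gamma$ has slack at most 1, then $H(\Gamma)\le1/\min\{\theta,1-\theta\}$.*
2. *If some relation in $\Gamma$ has a conflict of size at least 3 and slack greater than 1, then $\Gamma$ is hard.*

Inequalities of this kind are known to govern the consistency of quota rules (Nehring and Puppe, 2007; Dietrich and List, 2007).

For $\theta=1/2$ the two cases are exhaustive. Under weighted Hamming loss, a Boolean template is therefore tractable if all its relations are 2-CNF definable, and hard otherwise.

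The boundary can also depend on the numerical values of the loss. For $n\ge3$, the constraint "not all of these $n$ labels are 1" is tractable if $\theta\ge1-1/n$ and hard if $\theta<1-1/n$.

### Example 2: Hierarchies with Exclusion Constraints

Let $D=\{0,1\}$, and let $\ell_0$ be the zero-one loss. A hierarchy imposes $y_v\le y_u$ for a child $v$ with parent $u$. An exclusion imposes $y_u+y_v\le1$ (Deng et al., 2014). Let $\Gamma_{\rm ex}$ consist of $\ell_0$ and these two relations, each with zero loss.

Let $\Gamma_{\rm hr}$ consist of $\ell_0$ and the relation $y_v\le y_u$ with loss $\mathbb 1(y_u=y'_u,\ y_v\ne y'_v)$. Goh and Jaillet show that the hierarchical loss of Cesa-Bianchi et al. (2006) on a tree is a weighted sum of these two factors.

**Proposition 3.4.**

1. *$H(\Gamma_{\rm ex})\le2$, although problem (1) is NP-hard over $\Gamma_{\rm ex}$.*
2. *$H(\Gamma_{\rm hr})\le2$.*
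3. *$\Gamma_{\rm ex}\cup\Gamma_{\rm hr}$ is hard.*

Arbitrary exclusions can thus be accommodated under Hamming loss, with $K=3$, once the estimate has been projected. If hierarchical loss terms are allowed as well, no efficient method approaches the Bayes risk on all tasks.

## 4. Statistical Properties

Let $\mathfrak R(h)=\mathbb E[\ell(h(X),Y)]$, and let $\mathfrak R^*$ be the Bayes risk. Inequality (4) holds at each input, so any guarantee for the regression step transfers to the predictor. We state the consequence for the estimator (3). Write $\mathcal N(\lambda)=\operatorname{Tr}[(\Sigma+\lambda)^{-1}\Sigma]$, where $\Sigma$ is the uncentered covariance operator of the kernel features.

**Theorem 4.1.** *Consider normalized tasks over $\Gamma$. Assume that $k(x,x)\le\kappa$ and that each $R_j(a|\cdot)$ has norm at most $B$ in the (separable) reproducing kernel Hilbert space of $k$.*

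1. *If $H(\Gamma)<\infty$, then for every $\lambda\ge\kappa/m$ the projected ECRM predictor $\hat h$ satisfies*

$$\mathbb E\,\mathfrak R(\hat h)-\mathfrak R^*\le4|D|^{r/2}\left(4\lambda B^2+\frac{\mathcal N(\lambda)}{2m}\right)^{1/2}.$$

   *For $\lambda=\kappa/\sqrt m$, this is at most $4|D|^{r/2}\sqrt{4\kappa B^2+1}\;m^{-1/4}$.*

2. *If $H(\Gamma)=\infty$ and $\mathrm{RP}\ne\mathrm{NP}$, there is an $\varepsilon>0$ such that no randomized algorithm that trains and predicts in time polynomial in the size of the task always has expected excess risk at most $\varepsilon$. This holds even when $\mathcal X$ is a single point and $\kappa=B=1$.*

The upper bound does not involve the number of labels or terms. Rounding the tables (3) to precision $\eta$ adds at most $4\eta$ to it. The lower bound applies to every method that predicts elements of $\mathcal Y$, whatever its surrogate loss or hypothesis class.

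## 5. Conclusions and Future Work

For local constraints and losses over a fixed alphabet, efficient Bayes-consistent learning is governed by the Helly number of the Bayes sets. Whenever such learning is possible, regression followed by linear programming achieves it. The tractable class is strictly larger than the class for which the inference problem (1) is tractable.

Three questions remain open. We do not know whether finiteness of $H(\Gamma)$ is decidable from $\Gamma$. Our general bound on the level $K$ is large, and its dependence on $|D|$ may be far from optimal. Finally, the theorem does not cover templates without a label-wise loss, or factors of unbounded arity such as permutation constraints.

## Appendix A: Proofs

### A.1 Gadgets

Both halves of the dichotomy assemble tasks from smaller ones, and the distributions must be assembled with them.

Let $\Omega$ be a finite probability space with rational probabilities. A *gadget* over $\Omega$ is a task together with a random output $Y:\Omega\to\mathcal Y$. Its risk and its Bayes set are those of the law of $Y$. The *profile* of a label $v$ is the function $Y_v:\Omega\to D$.

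Gadgets over the same $\Omega$ can be *glued* by identifying labels that have the same profile. We never identify two labels of the same part. The result is again a gadget. Its outputs are the families of outputs of the parts that agree on identified labels, and its risk is the sum of the risks of the parts. This gives the following rule.

> **(G)** If the parts have Bayes outputs that agree on identified labels, then the minimum risk of the glued gadget is the sum of the minimum risks of the parts. Its Bayes outputs are then exactly the agreeing families of Bayes outputs.

### A.2 Proof of Theorem 3.2

We build a large gadget in which $\nu$ comes from a true distribution and $q$ comes from a true output. The gadget is used only in the analysis.

**Step 1: the lift.** Let $N$ be a common denominator of the entries of $\nu$ and $q$. For $|W|\le K$, let $T_W$ be the set of pairs $\tau=(t,s)$ of sequences

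$$t=(t^1,\dots,t^N),\qquad s=(s^1,\dots,s^N)$$

in $D^W$ whose empirical distributions are $\nu_W$ and $q_W$ respectively.

Let $\Pi$ be the group of pairs of permutations of $\{1,\dots,N\}$. It acts transitively on each $T_W$ by reordering the two sequences. For $U\subseteq W$, the restriction $\tau\mapsto\tau|_U$ maps $T_W$ to $T_U$ and commutes with this action. It is therefore onto, and it sends the uniform distribution to the uniform distribution.

The *lift* has a label $(v,\tau)$ for each $v\in\mathcal V$ and $\tau\in T_{\{v\}}$. For each term $j$ and each $\tau\in T_{S_j}$, it has a term with factor $(C_j,\ell_j)$, labels $((v,\tau|_v))_{v\in S_j}$ and weight $c_j/|T_{S_j}|$. The lift is separating. For an assignment $f$ of its labels and $\tau\in T_W$, write

$$f[\tau]=\big(f(v,\tau|_v)\big)_{v\in W}\in D^W .$$

Thus $f$ is an output of the lift exactly when $f[\tau]\in C_j$ for all $j$ and all $\tau\in T_{S_j}$.

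Let $\Omega=\{1,\dots,N\}$ be uniform, and let $Y(i)$ give the value $t^i$ to the label $(v,(t,s))$. For $\tau=(t,s)\in T_{S_j}$ we have $Y(i)[\tau]=t^i$. Hence $Y(i)$ is an output, and the marginal of $Y$ on every copy of term $j$ is $\nu_{S_j}$.

**Step 2: the Bayes set of the lift.** For an output $f$ of the lift, let $q^f_W$ be the law of $f[\tau]$ when $\tau$ is uniform on $T_W$. Restriction preserves uniformity, so $q^f\in\mathcal P_K$. The risk of $f$ is

$$\sum_j\frac{c_j}{|T_{S_j}|}\sum_{\tau\in T_{S_j}}R_{\nu,j}(f[\tau])=R_\nu(q^f)\ \ge\ R_\nu(q).$$

The assignment $g(v,(t,s))=s^1$ is an output with $q^g=q$. So the Bayes set $\mathcal B$ of the lift consists of the outputs $f$ for which $q^f$ minimizes $R_\nu$ over $\mathcal P_K$, and $g\in\mathcal B$.

For $\pi\in\Pi$, the assignment $(v,\tau)\mapsto f(v,\pi\tau)$ is an output with the same $q^f$. Thus $\mathcal B$ is invariant under $\Pi$. By transitivity, the set

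$$J_W=\{f[\tau]:f\in\mathcal B\}$$

does not depend on the choice of $\tau\in T_W$. It follows that

$$J_U=\{a|_U:a\in J_W\}\qquad\text{for }U\subseteq W,\ |W|\le K.\tag{5}$$

Call a partial assignment $p\in D^U$ of the original task *good* if $p|_W\in J_W$ for all $W\subseteq U$ with $|W|\le K$. The assignment formed by the labels at which $q$ is a point mass is good, because $g\in\mathcal B$.

**Step 3: good assignments extend.** Let $p\in D^U$ be good and let $v\notin U$. Fix $\tau_0\in T_{\{v\}}$. For each $W\subseteq U$ with $|W|\le K-1$, including $W=\emptyset$, choose $\tau^W\in T_{W\cup\{v\}}$ with $\tau^W|_v=\tau_0$.

Take one copy of the lift for each such $W$, and glue all copies at the single label $(v,\tau_0)$. The resulting *star* is a separating gadget. Using one element of $\mathcal B$ in all copies shows that (G) applies. So the Bayes outputs of the star are the families $(f^W)$ in $\mathcal B$ that agree at the shared label.

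Define a partial assignment $\sigma$ of the star as follows: in copy $W$, give the label $(u,\tau^W|_u)$ the value $p_u$, for each $u\in W$.

Consider a restriction of $\sigma$ to at most $K-1$ labels. These labels lie over a set $W'\subseteq U$ with $|W'|\le K-1$. Since $p|_{W'}\in J_{W'}$, equation (5) gives a value $a$ with $(p|_{W'},a)\in J_{W'\cup\{v\}}$. By (5) again, for every $W$,

$$(p|_{W\cap W'},a)\in J_{(W\cap W')\cup\{v\}} .$$

Hence some $f^W\in\mathcal B$ takes these values on the restriction of $\tau^W$ to $(W\cap W')\cup\{v\}$. All the $f^W$ take the value $a$ at the shared label. They therefore form a Bayes output of the star that extends the chosen restriction of $\sigma$.

Since $H(\Gamma)\le K-1$, no restriction of $\sigma$ is a conflict. So $\sigma$ itself extends to a Bayes output of the star. Let $a^*$ be the value of this output at the shared label. Copy $W$ shows that $(p|_W,a^*)\in J_{W\cup\{v\}}$. Thus $(p,a^*)$ is good.

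**Step 4: optimality.** Repeating Step 3 gives a good $y\in D^{\mathcal V}$ that extends the point masses of $q$. Since $J_{S_j}\subseteq C_j$, we have $y\in\mathcal Y$.

Let $\bar q$ be the average of $q^f$ over $f\in\mathcal B$. It minimizes $R_\nu$, and $\bar q_W$ has support $J_W$, which contains $y_W$. Hence $\bar q+\epsilon(\bar q-\delta_y)\in\mathcal P_K$ for small $\epsilon>0$. Optimality of $\bar q$ now gives $R_\nu(y)\le R_\nu(\bar q)=R_\nu(q)$. The reverse inequality holds because $\delta_y\in\mathcal P_K$. ∎

### A.3 Proof of Theorem 3.1, Part 1

The projection is a linear program of polynomial size, so it returns a rational $\nu$ of polynomial bit length. Let $M$ be the least common denominator of the numbers $c_jR_{\nu,j}(a)$.

Add an $\ell_0$ term of weight $1/(2dM)$ at each label. This makes the task separating and leaves $\mathcal Y$ and $\mathcal P_K$ unchanged. It raises each $R_\nu(y)$ by at most $1/(2M)$, while distinct values of the old risk differ by at least $1/M$. So every minimizer of the new risk over $\mathcal Y$ also minimizes the old one.

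Suppose that some labels have been fixed without changing the optimal value of the new linear program. By Theorem 3.2, they extend to an output that attains this value. Hence the next label can also be fixed, and a suitable value is found by solving $|D|$ linear programs. After $d$ rounds we obtain $\hat y\in\arg\min_{\mathcal Y}R_\nu$.

Let $E=\sum_jc_j\|\hat R_j-R_{\mu,j}\|_\infty$. The marginals of $\mu$ are feasible for the projection, so $\sum_jc_j\|\hat R_j-R_{\nu,j}\|_\infty\le E$. Therefore $|R_\nu(y)-R_\mu(y)|\le2E$ for all $y\in\mathcal Y$, and

$$R_\mu(\hat y)\le R_\nu(\hat y)+2E\le R_\nu(y)+2E\le R_\mu(y)+4E.\qquad∎$$

### A.4 Proof of Theorem 3.1, Part 2

**Definition (Selector).** A *selector* is a gadget with three distinct labels $v_1,v_2,v_3$ and three values $a_1,a_2,a_3$ that satisfy two conditions.

- Every Bayes output has $y_{v_i}\ne a_i$ for exactly one $i$, and each $i$ occurs in this way.
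- For each $i$ there is a gadget over the same $\Omega$, called an *anchor*, with a label that has the profile of $v_i$ and takes the value $a_i$ in all Bayes outputs of the anchor.

The result follows from the first and third of the next three lemmas.

**Lemma A.1.** *If $\Gamma$ has a selector, then $\Gamma$ is hard.*

**Lemma A.2.** *If the output space of some task has a conflict of size at least $H_0$, then $\Gamma$ has a selector.*

**Lemma A.3.** *If $H(\Gamma)\ge H_1$, then $\Gamma$ has a selector.*

#### A.4.1 Proof of Lemma A.1

An instance of positive 1-in-3-SAT is a list of triples of Boolean variables. A triple is satisfied when exactly one of its entries is true. There is a $\gamma_0>0$ such that it is NP-hard to distinguish satisfiable instances from those in which every assignment violates more than a fraction $\gamma_0$ of the triples. This is the PCP theorem (Arora et al., 1998) combined with the clause-by-clause reduction of Schaefer (1978).

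We use labels of three types, where a label of type $i$ has the profile of $v_i$. Call such a label *true* if its value differs from $a_i$. Call a part of the construction *optimal* if it receives one of its Bayes outputs. An optimal selector attached to labels of types 1, 2, 3 forces exactly one of them to be true.

A *negation* between labels of two different types is a selector attached to them, whose third label is fresh and is glued to an anchor. If both parts are optimal, the two labels have opposite truth values.

For each $i$, fix a Bayes output of the selector in which $v_i$ is true, and let $b_i$ be its value at $v_i$. Encode true by $b_i$ and false by $a_i$. Then any truth values allowed by a selector or a negation extend to Bayes outputs of its parts.

Given an instance with $n$ triples, create a label of type 1 for each variable. For each triple $(u,u',u'')$, add:

- a chain of two negations from $u'$, through fresh labels of types 3 and then 2;
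- a chain of two negations from $u''$, through fresh labels of types 2 and then 3;
- a selector attached to $u$ and the ends of the two chains.

This uses five selectors and four anchors per triple. If all nine are optimal, the triple is satisfied. The glued gadget has size $O(n)$, and its distribution is supported on at most $m_0=|\Omega|$ outputs.

Let $c\ge1$ bound the total weight used for one triple, and divide all weights by $cn$. The task is now normalized. Let $\gamma>0$ be a lower bound, before this division, on the excess risk of every non-Bayes output of the selector or an anchor.

If the instance is satisfiable, all parts can be optimal at once. By (G), an output of excess risk at most $\varepsilon_0$ then has at most $\varepsilon_0cn/\gamma$ parts that are not optimal. Its truth assignment violates at most that many triples. With $\varepsilon_0=\gamma\gamma_0/c$, counting the violated triples distinguishes the two cases. ∎

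#### A.4.2 A Combinatorial Lemma

A conflict can be repaired by changing any one of its labels, which suggests a selector. The obstacle is that several cheap changes may cost less than any single repair. The next lemma removes this obstacle for large conflicts, whatever the costs are.

For $\mathcal S\subseteq D^{\mathcal V}$, write $D_u=\{y_u:y\in\mathcal S\}$.

**Lemma A.4.** *Let $n\ge3$, and let $a\in D^U$ be a conflict of $\mathcal S$ with $|U|\ge n\Lambda$. For each $u\in U$, let $\varphi_u:D_u\to\mathbb Q$ vanish at $a_u$ and be positive elsewhere. Then there are $z\in D^U$ and sets $A\subseteq L\subseteq U$, with $|A|=3$ and $|L|\ge n$, that have the following properties.*

*(a) The assignment $z$ does not extend to an element of $\mathcal S$. For each $u\in L$ we have $z_u=a_u$, and the set $\mathcal S_u$ of elements of $\mathcal S$ that differ from $z$, within $U$, exactly at $u$ is nonempty.*

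*(b) Let $\mathcal S_A$ be the set of elements of $\mathcal S$ that agree with $z$ on $U\setminus A$. For every $g:\mathcal S\to\mathbb Q$ there are positive rationals $\xi_u$, $u\in A$, such that the set of minimizers of*

$$g(y)+\sum_{u\in A}\xi_u\varphi_u(y_u)$$

*over $\mathcal S_A$ is contained in $\bigcup_{u\in A}\mathcal S_u$ and meets each of these three sets.*

*Proof.* Call a pair $(z,L)$ that satisfies (a) a *stage*. The pair $(a,U)$ is a stage. At any stage, put

$$\beta_u=\min_{y\in\mathcal S_u}\varphi_u(y_u)>0\qquad(u\in L).$$

For $Q\subseteq L$, say that $y\in\mathcal S$ is *cheap on $Q$* if it agrees with $z$ on $U\setminus Q$ and has $\varphi_u(y_u)<\beta_u$ for all $u\in Q$. No element is cheap on a singleton, by (a) and the definition of $\beta_u$.

Suppose that $|L|\ge3$ and every triple in $L$ has a cheap element. Let $Q\subseteq L$ be a pair with no cheap element if such a pair exists, and a singleton otherwise. In both cases nothing is cheap on $Q$, while for each $u\in L\setminus Q$ some $y^{[u]}$ is cheap on $Q\cup\{u\}$.

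By the pigeonhole principle, the $y^{[u]}$ have a common restriction to $Q$ for all $u$ in some nonempty $L'\subseteq L\setminus Q$ with $|L'|\ge(|L|-2)/|D|^2$. Let $z'$ be $z$ with its values on $Q$ replaced by this restriction.

An element of $\mathcal S$ extending $z'$ would be cheap on $Q$, so there is none. For $u\in L'$, the element $y^{[u]}$ therefore differs from $z'$ exactly at $u$. Thus $(z',L')$ is a stage, and its values satisfy $\beta'_u<\beta_u$ for all $u\in L'$.

Each $\varphi_u$ takes at most $|D|-1$ positive values, so this step can be made at most $|D|-2$ times. When $|L|\ge4$, a step divides $|L|$ by at most $2|D|^2$. After $i\le|D|-2$ steps we therefore have $|L|\ge n(2|D|^2)^{|D|-2-i}\ge n$. So we reach a stage with $|L|\ge n$ and a triple $A\subseteq L$ on which nothing is cheap.

To prove (b), shift $g$ so that $0\le g\le M$. For $u\in A$ and $\xi\ge0$, let

$$F_u(\xi)=\min_{y\in\mathcal S_u}\{g(y)+\xi\varphi_u(y_u)\}.$$

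This function is continuous, strictly increasing and piecewise linear with rational coefficients. It satisfies $\xi\beta_u\le F_u(\xi)\le M+\xi\beta_u$. For any rational $\Theta>M$ there is thus a rational $\xi_u\ge(\Theta-M)/\beta_u$ with $F_u(\xi_u)=\Theta$. With these weights, the objective has minimum $\Theta$ on each of the three sets $\mathcal S_u$.

Any other $y\in\mathcal S_A$ differs from $z$ at two or more labels of $A$. Since $y$ is not cheap on $A$, one of these labels has $\varphi_u(y_u)\ge\beta_u$. The objective at $y$ is therefore at least $(\Theta-M)(1+\rho)$, where $\rho$ is the least positive value of the functions $\varphi_u/\beta_u$, $u\in A$. This exceeds $\Theta$ when $\Theta$ is large. ∎

#### A.4.3 Proof of Lemma A.2

Let $a\in D^U$ be the conflict. Apply Lemma A.4 with $\mathcal S=\mathcal Y$, $\varphi_u=\ell_0(\cdot,a_u)$, $n=\lceil1/\alpha\rceil+5$ and $g=0$. Let $\Omega=L\setminus A$ be uniform, and choose $Y(\omega)\in\mathcal S_\omega$. Put $n'=|\Omega|$, so that $n'\ge1/\alpha+2$.

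For each $u\in U$, we have $Y_u(\omega)\ne z_u$ for at most one $\omega$. For every $b\ne z_u$, it follows that

$$\mathbb E\,\ell_0(z_u,Y_u)\le\frac1{n'}<\frac{\alpha(n'-1)}{n'}\le\mathbb E\,\ell_0(b,Y_u).\tag{6}$$

For $u\in A$ the profile is constantly $a_u$, so the local risk of an $\ell_0$ term at $u$ is $\varphi_u$.

Set all weights of the task to zero. Add an $\ell_0$ term of weight $\xi_u$ at each $u\in A$, and one of sufficiently large weight at each $u\in U\setminus A$. By (6), the Bayes outputs lie in $\mathcal S_A$, on which the large terms are constant. Lemma A.4(b) now gives the first condition for a selector, with labels $A$ and values $(a_u)_{u\in A}$.

A single label with constant profile $a_u$ and one $\ell_0$ term of weight 1 is an anchor. ∎

#### A.4.4 Proof of Lemma A.3

By Lemma A.2, we may assume that all conflicts of output spaces have size less than $H_0$. Take a separating task and a rational distribution $\mu$ whose Bayes set $\mathcal S$ has a conflict $a\in D^U$ with $|U|\ge H_0\Lambda$.

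We need penalties that favor the values of $a$. We cannot choose them freely, because all local risks are determined by one distribution. We will obtain them from copies of the task, by adding one rare outcome.

**The penalties.** For $u\in U$ and $b\in D_u$, fix $e^{u,b}\in\mathcal S$ with value $b$ at $u$. Define

$$\varphi_{u,b}(b')=\min\{\ell(y,e^{u,b}):y\in\mathcal S,\ y_u=b'\},\qquad b'\in D_u .$$

This function vanishes at $b$. It is positive elsewhere because the task is separating. Apply Lemma A.4 with the functions $\varphi_{u,a_u}$ and $n=H_0$ to obtain $z$, $L$ and $A$. By (a), $z_u\in D_u$ for all $u\in U$.

The assignment $z$ extends to some $\bar z\in\mathcal Y$. Otherwise a restriction of $z$ would be a conflict of $\mathcal Y$. That conflict would contain every $u\in L$, because $\mathcal S_u\ne\emptyset$, and so it would have size at least $H_0$.

Take the weights $\xi_u$, $u\in A$, given by Lemma A.4(b) for $g=\ell(\cdot,\bar z)$. Then choose rational $\xi_u$ for $u\in U\setminus A$ so large that all minimizers over $\mathcal S$ of

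$$\Phi(y)=\ell(y,\bar z)+\sum_{u\in U}\xi_u\,\varphi_{u,z_u}(y_u)$$

lie in $\mathcal S_A$. Recall that $z_u=a_u$ on $A$. Every minimizer of $\Phi$ therefore differs from $a$ at exactly one label of $A$, and all three labels occur.

**The gadget.** Let $\Omega=\operatorname{supp}\mu\cup\{*\}$. Give $\omega\in\operatorname{supp}\mu$ probability $\mu(\omega)/(1+\eta)$, and give $*$ probability $\eta/(1+\eta)$, for a small rational $\eta>0$. Form the following copies of the task, all with $Y(\omega)=\omega$ on $\operatorname{supp}\mu$:

- a main copy with $Y(*)=\bar z$;
- for each $u\in U$, a side copy with weights multiplied by $\xi_u$ and with $Y(*)=e^{u,z_u}$.

The label $u$ has the same profile in the main copy and in its own side copy. Glue these two labels, for each $u\in U$. An output is then a family $(y,(y^{[u]})_{u\in U})$ in $\mathcal Y$ with $y^{[u]}_u=y_u$.

Put $\Delta=R_\mu-\min_{\mathcal Y}R_\mu$. Up to a positive factor and an additive constant, the risk of this family is

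$$\Big[\Delta(y)+\sum_{u\in U}\xi_u\Delta(y^{[u]})\Big]+\eta\Big[\ell(y,\bar z)+\sum_{u\in U}\xi_u\,\ell(y^{[u]},e^{u,z_u})\Big].$$

The first bracket is nonnegative. It vanishes exactly when all members of the family lie in $\mathcal S$, which can be arranged by taking them equal. There are finitely many families. For small $\eta$, the Bayes outputs are therefore the families in $\mathcal S$ that minimize the second bracket.

Minimizing the second bracket over the $y^{[u]}$ leaves $\Phi(y)$. So the main copies of the Bayes outputs are exactly the minimizers of $\Phi$ over $\mathcal S$. This gives the first condition for a selector.

For $u\in A$, the side copy alone has risk $\Delta(y)+\eta\,\ell(y,e^{u,a_u})$, up to a positive factor and a constant. Its only Bayes output is $e^{u,a_u}$, so it is an anchor. ∎

### A.5 Proof of Proposition 3.3

A value $b$ is the unique minimizer of $\mathbb E\,\ell_0(\cdot,Y_u)$ exactly when $\mathbb P(Y_u\ne b)<\operatorname{sl}(b)$. In that case we say that $u$ *prefers* $b$.

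**Part 1.** The space $\mathcal Y$ is defined by forbidding partial assignments of slack at most 1. Given $\mu$, mix it with a small point mass on any output. This preserves all preferences and leaves no label indifferent.

The resulting vector of preferred values lies in $\mathcal Y$. Indeed, if it extended a forbidden $a\in D^U$, then under the mixture

$$1=\mathbb P(Y_U\ne a)\le\sum_{u\in U}\mathbb P(Y_u\ne a_u)<\operatorname{sl}(a)\le1 .$$

For a separating task, the Bayes set of $\mu$ thus consists of the outputs that respect all preferences of $\mu$. So it is also defined by forbidding assignments of slack at most 1.

Resolving two forbidden assignments removes a zero from one and a one from the other. The resolvent has slack at most $1+1-1=1$. Every conflict corresponds to a prime implicate, and hence is obtained by repeated resolution (Quine, 1955). It therefore has slack at most 1, which gives the stated bound on its size.

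**Part 2.** Let $a\in D^U$ be such a conflict of a relation $C$, and take the task with the single constraint $C$. Let $\Omega=U$, and give $u$ probability $\operatorname{sl}(a_u)/\operatorname{sl}(a)$, which is less than $\operatorname{sl}(a_u)$. Let $Y(u)\in C$ differ from $a$, within $U$, exactly at $u$. Then each $u\in U$ prefers $a_u$.

Add $\ell_0$ terms so that departing from $a_u$ raises the risk by 1 at three labels of $U$, and by 2 at the others. This is a selector, with single labels as anchors. Lemma A.1 applies. ∎

### A.6 Proof of Proposition 3.4

**Part 1.** The bound follows from Proposition 3.3 with $\theta=1/2$, since rescaling $\ell_0$ does not change the Helly number.

For hardness of (1), take a graph on $d$ vertices, put an exclusion on each edge, and use the Hamming loss. As training outputs take the $d$ unit vectors, each with weight 1, and the zero vector with weight $1-d$. The coefficient of $y_v$ in (1) is $\sum_iw_i(1-2y_v^{(i)})=-1$. So (1) is the maximum independent set problem. These weights do arise from (3): with the linear kernel and standard basis vectors as inputs, $w(x)=x/(1+m\lambda)$.

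**Part 2.** Every function on the three-point relation $y_v\le y_u$ is affine, so $R_\mu$ is affine on $\mathcal Y$. The space $\mathcal Y$ is closed under $\wedge$ and $\vee$, and

$$R_\mu(y\wedge y')+R_\mu(y\vee y')=R_\mu(y)+R_\mu(y').$$

The Bayes set is therefore closed under $\wedge$ and $\vee$, and hence under coordinatewise majority. A conflict of size at least 3 could be repaired at each of three different labels. The majority of the three repairs would extend the conflict, which is impossible.

**Part 3.** Take three pairwise exclusive labels $v_1,v_2,v_3$. Give each $v_i$ its own parent $u_i$, joined to it by a hierarchical term of weight 1. The random output sets one uniformly chosen $v_i$ and its parent to 1, and sets the other two children to 0. It sets each other parent to 1 independently with probability $3/8$. Then

$$\mathbb P(Y_{v_i}=1)=\tfrac13,\qquad\mathbb P(Y_{u_i}=1,\,Y_{v_i}=0)=\tfrac14,\qquad\mathbb P(Y_{u_i}=1)=\tfrac7{12}.$$

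Since $7/12>1/2$, heavy $\ell_0$ terms on the parents force them to be 1 in every Bayes output. The hierarchical term of $v_i$ then has risk $1/4$ if $y_{v_i}=1$ and $1/3$ if $y_{v_i}=0$. So the Bayes outputs set exactly one $v_i$ to 1, and all three choices occur.

Take $a_i=0$. Since $1/3<1/2$, a single label with the profile of $v_i$ and one $\ell_0$ term is an anchor. Lemma A.1 applies. ∎

### A.7 Proof of Theorem 4.1

**Part 1.** We use Theorem 1 of Mourtada and Rosasco (2022), in the Hilbert space form noted in their Section 2. Suppose that the regression function $f$ has norm at most $B$, the conditional variance is at most $\sigma^2$, and $k(x,x)\le\kappa$. Then kernel ridge regression satisfies

$$\mathbb E\,(\hat f(X)-f(X))^2\le\Big(1+\frac{\kappa}{\lambda m}\Big)^2\lambda B^2+\Big(1+\frac\kappa{\lambda m}\Big)\frac{\sigma^2\mathcal N(\lambda)}m .$$

Each $\hat R_j(a|\cdot)$ is such an estimator with responses in $[0,1]$, so $\sigma^2\le1/4$. For $\lambda\ge\kappa/m$, its mean squared error is at most $V=4\lambda B^2+\mathcal N(\lambda)/(2m)$. Since $|C_j|\le|D|^r$,

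$$\mathbb E\,\|\hat R_j(\cdot|X)-R_j(\cdot|X)\|_\infty\le\sqrt{|D|^rV}.$$

Apply (4) with $\mu$ equal to the conditional law of $Y$ given $X$. Taking expectations and using $\sum_jc_j\le1$ gives the first bound. The second follows from $\mathcal N(\lambda)\le\kappa/\lambda$.

**Part 2.** By Lemma A.3, $\Gamma$ has a selector. Use the tasks and distributions of Lemma A.1, with a one-point input space and $k\equiv1$. The local risks lie in $[0,1]$, so the assumptions hold with $\kappa=B=1$.

The reduction knows the distribution and can generate the training sample. Suppose that a learner has expected excess risk at most $\varepsilon=\varepsilon_0/3$. By Markov's inequality, its prediction has excess risk at most $\varepsilon_0$ with probability at least $2/3$. Accept if the truth assignment of this prediction violates at most a fraction $\gamma_0$ of the triples. This decides the gap problem with one-sided error, so $\mathrm{RP}=\mathrm{NP}$. ∎
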